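# Fair Amortizations with a DBN Exposure Model, Two Items at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that answers the same query many times can treat item producers fairly by varying its rankings. For the Dynamic Bayesian Network (DBN) exposure model, Kletti, Renders and Loiseau (SIGIR'22) showed that every feasible exposure vector on $n$ items can be written, in time $O(n^3)$, as a mixture of at most $n$ rankings. Their proof describes the faces of a polytope, derives a membership test, and then invokes a generic decomposition method.

In this paper we prove that theorem by a short induction. We merge two items, decompose the smaller instance, and separate the two items again at the price of one extra ranking. The proof uses no outside result and gives an exact $O(n^2)$ algorithm. We also prove the companion claim that the fairness-utility Pareto-front can be computed in time $O(n^3)$ for every feasible target. The original procedure for this is correct when merits are ordered like relevances, but it can fail otherwise.

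## 1 Introduction

Search engines and recommenders decide how much attention each item receives. A single ranking rarely distributes this attention according to merit, but a distribution over rankings often can. Once a target exposure has been chosen, it remains to find a distribution that achieves it.

In the DBN model, the exposure of an item depends on which items precede it. The main theorem of Kletti et al. [1] is that every feasible target can nevertheless be decomposed into at most $n$ rankings in time $O(n^3)$. Our proof rests on one feature of the model: two adjacent items affect all the others like a single item, whichever of the two comes first.

Our contributions are the following:

1. We prove the decomposition theorem for the whole parameter range of [1], with complexity $O(n^2)$ and without bisection. The entire argument consists of Proposition 1 and Theorem 1, proved in Appendix A.1.
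2. We compute the Pareto-front in time $O(n^3)$ for every feasible target (Theorem 2).
3. We check the two original procedures of [1]. The decomposition procedure is always correct. The Pareto procedure is correct for meritocratic and demographic fairness, and we give a target on which it fails.

## 2 Related Work

**Expohedron.** Kletti et al. introduced the expohedron for position-based exposure [2] and extended it to the DBN model [1]. They describe its faces by comparison with the permutohedron. They then run the method of Grötschel, Lovász and Schrijver (GLS) [3], locating the boundary by bisection. Our decomposition needs none of these steps.

**Polymatroids.** The inequalities of Section 4 are known. After rescaling, they define the base of a polymatroid studied in sequential testing [4] and unreliable job scheduling [5], and they are a case of Border's inequalities for auctions [6]. Recent work on this polytope [7] refers to GLS with a line search for its decompositions. For the related single machine scheduling polytope, Hoeksma et al. [8] obtain an $O(n^2)$ decomposition using zonotopes.

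**Filter ordering.** The closest work is that of Condon, Deshpande, Hellerstein and Wu [9]; see also [10]. They give $O(n^2)$ algorithms that maximize the flow through $n$ filters of limited capacity, one of which uses at most $n$ orderings. Taking the target exposures as capacities yields a decomposition, so the quadratic bound is not new. The idea of merging items and multiplying their probabilities is also theirs.

Their algorithms push flow until a stopping condition holds and maintain an ordering condition on the residual capacities. Optimality is then certified by a "saturated suffix" lemma. We instead merge immediately and leave the order inside the pair undecided. This removes the stopping computation, the ordering invariant and the optimality lemma. The only property passed to the smaller instance is a subfamily of the original inequalities.

**Projections.** Lemma 2(i), and its use through level sets, specialize results of Edmonds [11] and Fujishige [12]. Reductions to prefixes like that of Lemma 1 appear in [1, 7]. We include the proofs.

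## 3 Model

**Setting.** We have a set $N$ of $n$ items, relevances $\rho\in[0,1]^N$, and parameters $\gamma\in[0,1)$ and $\kappa\in[0,1]$. This is the range on which [1] defines its polytope. We write
$$a_i=\gamma(1-\kappa\rho_i),\qquad w_i=1-a_i>0,\qquad a(S)=\prod_{i\in S}a_i .$$
Complexities count arithmetic operations and comparisons.

**Exposure model.** A ranking $\pi$ is an ordered list of all the items, and a *prefix* is the set of its first $k$ items, for some $0\le k\le n$. The exposure of item $i$ is
$$\mathcal E_i(\pi)=\prod_{j\text{ before }i\text{ in }\pi}a_j .$$
Sections 4 and 5.1 hold for arbitrary numbers $a_i\in[0,1)$.

**Optimization problem.** An expected exposure vector $x$ has utility $\rho^\top x$. Given a feasible target $x^*$, its unfairness is $\|x-x^*\|_2$. The Pareto-front consists of the feasible vectors at which neither objective can be improved without worsening the other.

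## 4 The DBN-expohedron

The feasible vectors form the *DBN-expohedron* $\Pi$, the convex hull of the vectors $\mathcal E(\pi)$. For $x\in\mathbb R^N$, define the *slack* of a set $S\subseteq N$ by
$$\delta_x(S)=1-a(S)-\sum_{i\in S}w_ix_i .$$
The set $S$ is *tight* at $x$ if its slack is zero. We call $x$ *admissible* if $x\ge0$, all slacks are non-negative, and $N$ is tight.

**Proposition 1.** *Every point of $\Pi$ is admissible, and every prefix of $\pi$ is tight at $\mathcal E(\pi)$.*

The proof is in Appendix A.1.

## 5 Our proposed algorithms

### 5.1 Carathéodory decomposition

Suppose that items $i$ and $j$ are always adjacent. Let the pair receive expected exposure $u$ from the rankings in which $i$ comes first, and $v$ from the others. The two items then receive
$$x_i=u+a_jv,\qquad x_j=a_iu+v. \tag{1}$$
The solution of this system is
$$u=\frac{x_i-a_jx_j}{1-a_ia_j},\qquad v=\frac{x_j-a_ix_i}{1-a_ia_j}. \tag{2}$$
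We therefore look for a pair for which both numbers are non-negative.

**Algorithm 1** (input: an admissible vector $x$)

1. If there is one item, return its ranking with weight 1.
2. In a list of the items by decreasing $x$, find an item $i$ whose successor $j$ satisfies $x_j\ge a_ix_i$. Compute $u$ and $v$ by (2).
3. Replace $i$ and $j$ by one item $c$, with $a_c=a_ia_j$ and $x_c=u+v$. Recursively obtain a list of weighted rankings.
4. Cut this list into two parts that give $c$ exposure $u$ and $v$ respectively. If necessary, divide the weight of one ranking between two copies of it.
5. Replace $c$ by $i,j$ in the first part and by $j,i$ in the second. Return the list.

**Theorem 1.** *For every admissible $x$, and in particular every $x\in\Pi$, Algorithm 1 expresses $x$ as a convex combination of at most $n$ vectors $\mathcal E(\pi)$. Its complexity is $O(n^2)$.*

The proof is in Appendix A.1. The theorem also shows that $\Pi$ is exactly the set of admissible vectors.

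### 5.2 Pareto-front identification

We first observe that few slacks matter.

**Lemma 1.** *Let $z\in\mathbb R^N$. If $S$ is an inclusion-minimal minimizer of $\delta_z$, then $z_i>z_j$ for all $i\in S$ and $j\notin S$. Consequently, given a ranking by decreasing $z$, we have $z\in\Pi$ if and only if $N$ is tight and all prefixes have non-negative slack.*

For real $t$, let $x(t)$ be the Euclidean projection of $x^*+t\rho$ onto $\Pi$. It depends continuously on $t$.

**Lemma 2.**

*(i) Let $x\in\Pi$ and $\lambda_i=(x^*_i+t\rho_i-x_i)/w_i$. Then $x=x(t)$ if and only if all the sets $\{i:\lambda_i>\theta\}$, $\theta\in\mathbb R$, are tight at $x$.*

*(ii) If $x(t)$ is constant for large $t$, then the Pareto-front is $\{x(t):t\ge0\}$.*

We use one fact from computational geometry [13]. The minimum of $M$ affine functions of two variables divides the plane into convex cells, on each of which one function is smallest. This subdivision has $O(M)$ vertices, edges and cells, and it can be computed in time $O(M\log M)$.

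**Algorithm 2** (input: a target $x^*\in\Pi$)

1. As $s$ runs from $-\infty$ to $+\infty$, keep the items sorted by decreasing $x_i^*+s\rho_i$, using adjacent exchanges. Let $\mathcal F$ be the family of all prefixes that occur.
2. Compute the subdivision for the functions $g_S(t,\theta)=\delta_{x^*+t\rho-\theta w}(S)$, $S\in\mathcal F$, with $t$ horizontal and $\theta$ vertical. Label each cell by its minimizing set.
3. Let $t_1<\dots<t_m$ be the positive abscissae of the vertices. Put $t_0=0$ and $t_{m+1}=\infty$.
4. For each $k\le m$ and each item $i$, take the edge across the strip $t_k<t<t_{k+1}$ that has $i$ in the label below it but not in the label above it. With $\theta$ its height at $t_k$, set $x^{(k)}_i=x_i^*+t_k\rho_i-\theta w_i$.
5. Return the polygonal line through $x^{(0)},\dots,x^{(m)}$.

**Theorem 2.** *For every $x^*\in\Pi$, Algorithm 2 returns the Pareto-front. The front has $O(n^2)$ segments, and the complexity is $O(n^3)$.*

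The proofs of both lemmas and of the theorem are in Appendix A.2.

## 6 Examples

Take $\gamma=\kappa=\frac12$ and $\rho=(1,\frac23,0)$, so that $a=(\frac14,\frac13,\frac12)$. Then $\Pi$ is given by
$$9x_1+8x_2+6x_3=\tfrac{23}2,\qquad (\tfrac16,\tfrac18,\tfrac1{12})\le x\le(1,1,1).$$

**How does the decomposition proceed?** Let $x=(\frac12,\frac12,\frac12)$. Merging items 2 and 3 gives $u=\frac3{10}$, $v=\frac25$ and $a_c=\frac16$. The recursive call returns $(c,1)$ with weight $\frac35$ and $(1,c)$ with weight $\frac25$. The cut halves the first weight, and we obtain
$$x=\tfrac3{10}\,\mathcal E(2,3,1)+\tfrac3{10}\,\mathcal E(3,2,1)+\tfrac25\,\mathcal E(1,3,2).$$

**Is a different Pareto algorithm needed?** Algorithm 4 of [1] follows the projection of $\rho$ onto the current face, and it never leaves a face that it has entered. Take merits $(124,597,168)$, whose target $x^*=(124,597,168)/600$ is in the relative interior of $\Pi$.

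The procedure moves in direction $(26,3,-43)$ to $(\frac14,1,\frac5{24})$. It then moves in direction $(2,0,-3)$ to the vertex $(\frac13,1,\frac1{12})$, of utility 1. There its direction is zero. It never reaches the Pareto-optimal vertex $(1,\frac14,\frac1{12})$, of utility $\frac76$. That procedure therefore needs a hypothesis on the target, which Appendix B supplies.

## 7 Conclusion

The decomposition theorem for DBN exposure follows from a telescoping sum and a system of two linear equations. The inequality description of the expohedron is a by-product of the proof. The Pareto-front can also be computed in cubic time for arbitrary merits. We do not know whether it can have quadratically many segments.

## Appendices

### A Proofs

#### A.1 The decomposition theorem

**Proof of Proposition 1.** List the items of $S$ as $i_1,\dots,i_m$ in the order of $\pi$. Then
$$\sum_{i\in S}w_i\mathcal E_i(\pi)\le\sum_{k=1}^m(1-a_{i_k})\,a_{i_1}\cdots a_{i_{k-1}}=1-a(S),$$
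with equality if $S$ is a prefix. So $\mathcal E(\pi)$ is admissible, and admissibility is preserved by convex combinations. ∎

**Proof of Theorem 1.** We use induction on $n$. For $n=1$, tightness of $N$ says that $x=1$. Let $n\ge2$.

*The pair exists.* Number the items so that $x_1\ge\dots\ge x_n$. The slack of $\{1\}$ gives $x_1\le1$. Suppose that $x_{k+1}<a_kx_k$ for all $k<n$. Then $x_k<a_1\cdots a_{k-1}$ for all $k\ge2$. Hence $\delta_x(N)>\delta_{\mathcal E(1,\dots,n)}(N)=0$, a contradiction.

*The merged vector is admissible.* Since $x_i\ge x_j\ge a_ix_i\ge0$, formula (2) gives $u,v\ge0$. It also gives
$$w_cx_c=(1-a_ia_j)(u+v)=w_ix_i+w_jx_j .$$
As $a_c=a_ia_j$, every set of the merged instance has the same slack as the original set obtained by writing $i,j$ in place of $c$.

*The output is correct.* By induction, the recursive call decomposes the merged vector into at most $n-1$ rankings $\sigma_r$ with weights $\alpha_r$. The non-negative terms $\alpha_r\mathcal E_c(\sigma_r)$ sum to $u+v$. So the list can be cut where their running sum reaches $u$, dividing at most one weight. This leaves at most $n$ rankings.

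Step 5 changes the exposure of no other item, because $a_c=a_ia_j$. Item $i$ receives $u$ from the first part and $a_jv$ from the second. Item $j$ receives $a_iu$ and $v$. By (1), the totals are $x_i$ and $x_j$.

*Complexity.* Sort once. In each call, finding the pair and inserting $c$ into the sorted list costs $O(n)$. Store each ranking as a doubly linked list indexed by item, together with its exposures. Step 4 is then one scan and at most one copy, and step 5 costs $O(1)$ per ranking. Each of the $n$ calls thus costs $O(n)$. ∎

#### A.2 The Pareto-front

We write $[k]=\{1,\dots,k\}$. For $i\notin S$, the definition of slack gives
$$\delta_z(S\cup\{i\})-\delta_z(S)=w_i\,(a(S)-z_i). \tag{3}$$

**Proof of Lemma 1.** Removing $i$ from $S$ strictly increases the slack, and adding $j$ does not decrease it. By (3),
$$z_i>a(S\setminus\{i\})\ge a(S)\ge z_j .$$
So the smallest slack is attained at a prefix. If all slacks are non-negative and $N$ is tight, then (3) gives $z_i\ge a(N\setminus\{i\})\ge0$ for every $i$, so $z$ is admissible. Theorem 1 and Proposition 1 now give the equivalence. ∎

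**Proof of Lemma 2.** (i) The point $x$ is the projection if and only if $(x^*+t\rho-x)^\top(y-x)\le0$ for all $y\in\Pi$. This means that $x$ maximizes $\sum_i\lambda_iw_iy_i$ over $y\in\Pi$.

Number the items so that $\lambda_1\ge\dots\ge\lambda_n$, and let $e=\mathcal E(1,\dots,n)$. Proposition 1 gives $\sum_{i\le k}w_i(e_i-y_i)=\delta_y([k])$. Summing by parts, for $y\in\Pi$,
$$\sum_i\lambda_iw_i(e_i-y_i)=\sum_{k<n}(\lambda_k-\lambda_{k+1})\,\delta_y([k])\ge0 .$$
Thus $e$ is a maximizer, and $x$ is one exactly when $[k]$ is tight at $x$ for every $k$ with $\lambda_k>\lambda_{k+1}$.

(ii) The point $x(t)$ is the unique minimizer on $\Pi$ of $\frac12\|y-x^*\|^2-t\rho^\top y$. It is therefore Pareto-optimal for $t\ge0$. Letting $t\to\infty$ shows that its final value has maximal utility.

Conversely, a Pareto-optimal $y$ has at least the utility of $x(0)=x^*$. By continuity, it has the same utility as some $x(t)$ with $t\ge0$. If $y\neq x(t)$, then $x(t)$ is strictly closer to $x^*$ and dominates $y$. Hence $y=x(t)$. ∎

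**Proof of Theorem 2.** Let $\lambda_i(t)=(x_i^*+t\rho_i-x_i(t))/w_i$.

*The labels.* Fix $t$ and a number $\theta$ different from all the $\lambda_i(t)$. Put $L=\{i:\lambda_i(t)>\theta\}$. For every $S\subseteq N$,
$$g_S(t,\theta)=\delta_{x(t)}(S)-\sum_{i\in S}w_i^2\,(\lambda_i(t)-\theta).$$
The first term is non-negative, and it vanishes at $L$ by Lemma 2(i). The sum is maximized only at $L$. So $L$ is the unique minimizer among all subsets of $N$.

By Lemma 1, the coordinates of $x^*+t\rho-\theta w$ in $L$ strictly exceed the others. Since $w_i=1-\gamma+\gamma\kappa\rho_i$, this vector differs by a constant vector from $x^*+s\rho$, where $s=t-\gamma\kappa\theta$. Hence $L\in\mathcal F$, and $(t,\theta)$ is interior to a cell labelled $L$.

*The front.* It follows that the edges of the subdivision make up exactly the graphs of the functions $\lambda_i$. Each strip contains no vertex, so it is crossed by at most $n$ disjoint edges. Within the strip, $\lambda_i$ follows the edge at which $i$ leaves the label.

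Therefore $x(t)$ is affine on each strip, and $x^{(k)}=x(t_k)$ by continuity. On the last strip $x(t)$ is affine and bounded, hence constant. Lemma 2(ii) shows that the output is the front.

*Complexity.* Two distinct lines $s\mapsto x_i^*+s\rho_i$ cross at most once, and identical lines need never be exchanged. Sort the $O(n^2)$ crossings and update the order by insertion sort after each one. This takes time $O(n^3)$ and makes at most $\binom n2$ exchanges, each creating one prefix. So $|\mathcal F|=O(n^2)$, and each function $g_S$ is computed in time $O(n)$.

The subdivision has $O(n^2)$ edges and strips and costs $O(n^2\log n)$. Comparing the two labels of an edge costs $O(n)$. Each strip meets at most $n$ edges, whose label differences partition $N$. Listing every edge under the strips it crosses and carrying out step 4 therefore costs $O(n^3)$ in total. ∎

### B The original procedures

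Nothing above depends on this appendix.

**Decomposition.** Algorithm 3 of [1] starts at $p=x$ and repeats the following move. It takes $e=\mathcal E(\pi)$, where $\pi$ sorts $p$ decreasingly. Unless $p=e$, it replaces $p$ by the last point $p'$ of $\Pi$ on the ray from $e$ through $p$. Each $p$ is a convex combination of $e$ and $p'$.

**Proposition 2.** *This procedure stops after at most $n-1$ moves, and so decomposes $x$ into at most $n$ rankings.*

**Proof.** We first show that every set $S$ tight at $p$ is tight at $e$. By (3), $p_i\ge a(S\setminus\{i\})$ for $i\in S$, and $p_j\le a(S)$ for $j\notin S$.

- If $a(S)>0$, then $p_i>p_j$ for all such $i,j$. So $S$ is a prefix of $\pi$ and is tight at $e$.
- If $a(S)=0$, the support $P$ of $p$ lies in $S$, and $\sum_{i\in P}w_ip_i=1$ forces $a(P)=0$. Since $P$ is a prefix of $\pi$, the vector $e$ vanishes outside $P$ and $\sum_{i\in S}w_ie_i=1$. Again $S$ is tight at $e$.

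Tight sets therefore stay tight along the ray. At $p'$, a further set becomes tight. Its normal is not orthogonal to the ray, whereas the earlier normals are. So the rank of the tight constraints increases with every move. It starts at 1 or more, and rank $n$ forces $p=e$. ∎

If each bisection is counted as $O(1)$ membership tests, as in [1], the $O(n^3)$ bound follows from Lemma 1.

**Pareto-front.** Algorithm 4 of [1] starts at $x^*$. Its velocity $d$ is the projection of $\rho$ onto the directions that keep the tight prefixes tight. It recomputes $d$ whenever a new prefix becomes tight. We break sorting ties by index.

**Proposition 3.** *Suppose that $\rho_1\ge\dots\ge\rho_n$ and $x_1^*\ge\dots\ge x_n^*$, as can be arranged for meritocratic and demographic targets. Then this procedure traces the Pareto-front in at most $n-1$ segments.*

**Proof.** The tight sets $[k]$ cut the items into consecutive blocks. On a block $B$,
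$$d_i=\rho_i-m_Bw_i,\qquad m_B=\frac{\sum_{j\in B}w_j\rho_j}{\sum_{j\in B}w_j^2}.$$
The number $m_B$ is a weighted average of the ratios $\rho_j/w_j$. These ratios are non-increasing in $j$ and satisfy $\gamma\kappa\rho_j/w_j<1$. Hence $m_B$ is non-increasing from block to block, and
$$d_i=(1-\gamma\kappa m_B)\rho_i-(1-\gamma)m_B$$
is non-increasing within each block.

The moving point $x$ thus stays sorted within blocks. While all the sets $[k]$ have non-negative slack, (3) gives $x_k\ge a([k])\ge x_{k+1}$ at each block boundary. So $x$ stays sorted, and by Lemma 1 it stays in $\Pi$ until a new prefix becomes tight. If $d\ne0$, this must happen, because $\Pi$ is bounded. After at most $n-1$ segments we have $d=0$.

At any time $t\ge0$, we have $x_i^*+t\rho_i-x_i=w_i\lambda_i$, where $\lambda_i$ is the integral up to time $t$ of $m_B$ for the block containing $i$. These numbers are non-increasing in $i$. They are constant on the current blocks, since blocks only split. Every set $\{i:\lambda_i>\theta\}$ is therefore tight. By Lemma 2, the moving point is $x(t)$ and its path is the Pareto-front. ∎
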